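# Strongly Refutably PAC Learning with Enlarged Hypothesis Spaces: A Sharp Threshold under One-Way Functions

Claude

*Autonomous unpublished manuscript*

A strongly refutably PAC learning algorithm must find a good hypothesis when the least error in its hypothesis space is at most $\eta$, and must refute the space when this error is at least $\eta+\varepsilon'$. We study which constants $\varepsilon'$ can be achieved in polynomial time with advice, when the given class is agnostically learnable in polynomial time and may be replaced by any larger space of polynomial dimension. For fixed $\eta<1/2$, we construct a suitable space whenever
$$\varepsilon'(\eta+\varepsilon')>\eta\,(1/2-\eta).$$
If one-way functions secure against polynomial-size circuits exist, this is optimal. There is then a polynomial-time agnostically learnable class of VC dimension 1 that has no suitable space when the strict reverse inequality holds. Under the same assumption, the critical value of $\varepsilon'$ is $1/4$ when one space has to serve all thresholds $\eta$.

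## 1 Introduction

In the PAC learning model [Val84], a learner has no duty to report that its hypothesis space is inadequate. Matsumoto and Shinohara [MS94] added this duty. Their *strongly refutably* PAC learning algorithm outputs a member of the space with error below $\eta+\varepsilon$ if some member has error at most $\eta$. It refutes the space if every member has error at least $\eta+\varepsilon'$. They proved that $O((1/\varepsilon^2+1/\varepsilon'^2)\log(|\mathcal F_n|/\delta))$ examples suffice for a class $\mathcal F$, and concluded that refutation is no obstacle to learning from polynomially many examples. Their report leaves the running time open. The decision part of the task is now called distribution-free tolerant testing (see [PRR06]).

For a fixed space the task can be NP-hard [PiV88, KSS94]. The usual remedy is to enlarge the space. For instance, at $\eta=0$ the hardness of $k$-term DNF disappears when we pass to $k$-CNF [PiV88]. If learners only have to be computable, this remedy always works: every improperly learnable class lies in a properly learnable one ([DKRS23]; see also [Ste22]). It is natural to hope that a class which can be learned efficiently, even for arbitrary targets, also lies in a space which can be refuted efficiently.

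Earlier results do not decide this. Hardness results such as [FGRW12] concern a particular larger space. Representation-independent results such as [KV94, DLS14] concern classes that are hard to learn at all. The refutation problems shown equivalent to improper learning in [Vad17, KL18] require only the rejection of random labels. The testers of [KR00] accept one class and reject targets far from a larger one. In our problem the same space appears in both requirements, so every added concept creates new targets that must be accepted. The only general guarantee that we know of is the trivial one: adding the two constant concepts handles $\eta+\varepsilon'>1/2$.

In this paper we determine how much enlargement can achieve. Spaces must have polynomial dimension, and the accuracy parameters are constants. Algorithms run in polynomial time and may use advice depending only on the length of the examples. The answer is given by the curves
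$$\phi_\beta(\eta)=\min\left\{\frac12,\ \max\left\{\frac\beta2+(1-\beta)\eta,\ \frac\eta\beta\right\}\right\}.$$

For each $0<\beta<1$ and $\gamma>0$, we show that every polynomial-time agnostically learnable class lies in a space that is strongly refutably learnable whenever $\eta+\min\{\varepsilon,\varepsilon'\}\ge\phi_\beta(\eta)+\gamma$ (Theorem 1). This needs no complexity assumption, and the advice can be chosen at random.

Assuming one-way functions secure against polynomial-size circuits, we then construct a polynomial-time agnostically learnable class of VC dimension 1 (Theorem 2) for which nothing better is possible. Each space containing it is limited by a single value $\beta\in[0,1]$, at all thresholds simultaneously (Theorem 3).

Under this assumption, the critical refutation accuracy for a fixed threshold $\eta<1/2$ is therefore
$$\varepsilon^*(\eta)=\frac{\sqrt{2\eta-3\eta^2}-\eta}{2}.$$
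For example, some enlarged space always lets us distinguish error $1\%$ from error $7.6\%$, but for our class none lets us distinguish $1\%$ from $7.5\%$. The maximum of $\varepsilon^*$ is $1/6$. If one space must serve all thresholds, as in [MS94], the critical accuracy is $1/4$.

The upper bound uses the codes of Parvaresh and Vardy [PaV05], in the form given in [GUV09]. It also borrows from Chattopadhyay and Zuckerman [CZ19] the idea of discarding a few bad coordinates so that the rest are almost $k$-wise independent. In the lower bound, spreading a key over many examples follows Decatur, Goldreich and Ron [DGR99]. Combining secret sharing with the hardness result of Dinur and Safra [DS04] follows Hirahara [Hir22].

## 2 Strongly Refutable Extensions

Let $X=\{0,1\}^*$, and let $X_n$ be the set of strings of length at most $n$. We identify a concept $f\subseteq X$ with its indicator function. For a class $\mathcal F\subseteq2^X$, put $\mathcal F_n=\{f\cap X_n\mid f\in\mathcal F\}$. Given a target $f$ and a distribution $P$ on $X_n$, the oracle EXAMPLE returns $\langle x,f(x)\rangle$ with $x$ drawn from $P$. We write
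$$\mathbf{er}_P(h)=P(h\triangle f),\qquad opt(P,\mathcal H_n)=\min_{h\in\mathcal H_n}\mathbf{er}_P(h).$$
A sample $S$ is identified with its empirical distribution. All accuracy parameters and thresholds are rational.

**Definition 1.** A class $\mathcal F$ is *polynomial-time agnostically learnable* if $\log_2|\mathcal F_n|$ is polynomially bounded and there is a randomized algorithm with the following property. For every $f$ and $P$, it runs in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$, and with probability at least $1-\delta$ it outputs a circuit $C$ with $\mathbf{er}_P(C)\le opt(P,\mathcal F_n)+\varepsilon$.

**Definition 2.** An *extension* of $\mathcal F$ is a sequence $\mathcal H=(\mathcal H_n)$ such that $\mathcal F_n\subseteq\mathcal H_n\subseteq2^{X_n}$ and the dimension $\log_2|\mathcal H_n|$ is polynomially bounded. The space $\mathcal H_n$ may be chosen separately for each $n$.

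The bound on the dimension excludes the space of all concepts, which never needs to be refuted.

**Definition 3.** An algorithm *strongly refutably learns $\mathcal H$ at $(\eta,\varepsilon,\varepsilon')$* if, for every $n$, $\delta$, $f$ and $P$, the following hold with probability at least $1-\delta$.

- **(i)** If $opt(P,\mathcal H_n)\ge\eta+\varepsilon'$, it refutes $\mathcal H_n$.
- **(ii)** If $opt(P,\mathcal H_n)\le\eta$, it outputs a circuit for some $h\in\mathcal H_n$ with $\mathbf{er}_P(h)<\eta+\varepsilon$.

A *refuter at $(\eta,\varepsilon')$* satisfies (i), and in case (ii) only has to accept, that is, not to refute. An algorithm is *efficient* if it runs in randomized time polynomial in $n$ and $\log(1/\delta)$, given an advice string of polynomial length that depends only on $n$. The degree of the polynomials may depend on the fixed constants.

We use two standard facts. By Hoeffding's inequality, an average of $N$ independent variables, each confined to an interval of length 1, exceeds its mean by $t$ with probability at most $e^{-2t^2N}$. Also, a table of $t$-wise independent bits with dyadic mean $p$ can be sampled, stored and evaluated in time polynomial in $t$, the length of an index and the length of $p$. A random polynomial of degree below $t$ over a binary field gives such a table.

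Our plan is to add to $\mathcal F$ a damaged copy of every small circuit. The copy is constant on a *mask*, which covers about a fraction $\beta$ of the domain. If the distribution gives the mask its fair share, the copy can beat a constant concept only by a factor $\beta$. The difficulty is that the distribution may avoid the mask. The next lemma constructs masks for which even slight avoidance reveals the circuit.

**Lemma 1.** Fix $\beta,\xi\in(0,1)$. For all sufficiently large $s$ and all $n\le s$, there are integers $q,m\le s^{O(1)}$, an advice string of length $s^{O(1)}$, and sets $M_{w,r}\subseteq X_n$ for $w\in\{0,1\}^s$ and $1\le r\le q$, with the following properties.

- **(a)** For all $w$ and $x$, the fraction of $r$ with $x\in M_{w,r}$ is within $\xi$ of $\beta$.
- **(b)** Given the advice and an explicitly listed distribution $\mu$ on $X_n$ whose point masses are at most $1/m$, one can compute in polynomial time a list containing every $(w,r)$ with $\mu(M_{w,r})<\beta-\xi$.
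- **(c)** Given the advice, membership in $M_{w,r}$ is decidable in polynomial time.

The advice can be sampled in polynomial time, with failure probability at most $2^{-s}$.

**Proof.** Put $c=-\ln(1-\beta)$. Choose an even constant $k\ge2$ and a constant $\kappa\in(0,1)$ with
$$c^{k+1}/(k+1)!\le\xi/4,\qquad c\kappa\le\xi/4.$$
Let $v=4k+8$, let $d$ be the least power of two with $d\ge vs/\kappa$, and put
$$q=d^2,\qquad p=\lfloor cq\rfloor/q^2,\qquad\tau=q^{-k-1},\qquad m=q^{2k+3}.$$
Then $q=\Theta(s^2)$ and $qp\le c$. For large $s$ we also have $k/q\le\xi/4$ and $|(1-p)^q-(1-\beta)|\le\xi/4$.

*The masks.* Fix an irreducible polynomial $E(Y)$ of degree $s$ over $\mathbb F_q$. Regard $w$ as a polynomial of degree below $s$ with coefficients $0$ and $1$, and let $w_j=w^{d^j}\bmod E$. Define
$$T_w=\{(y,w_0(y),\dots,w_{v-1}(y))\mid y\in\mathbb F_q\}\subseteq U:=\mathbb F_q^{v+1}.$$
Thus $|T_w|=q$. Take a $km^2$-wise independent table of bits $\chi(r,u,x)$ with mean $p$, where $1\le r\le q$, $u\in U$ and $x\in X_n$. The advice consists of $E$ and the description of this table. Put
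$$M_{w,r}=\{x\in X_n\mid\chi(r,u,x)=1\text{ for some }u\in T_w\}.$$
Property (c) is clear.

For fixed $w$ and $x$, the $q$ events $x\in M_{w,r}$ are independent, and each has probability $1-(1-p)^q$. Hence (a) fails with probability at most $2^{s+n+2}e^{-\xi^2q/2}$.

*There are few disjoint biased sets.* For $J\subseteq U$ with $1\le|J|\le k$, let
$$\Delta_{r,\mu}(J)=\mu\{x\mid\chi(r,u,x)=1\text{ for all }u\in J\}-p^{|J|}.$$
Fix $r$, pairwise disjoint such sets $J_1,\dots,J_m$, and signs $\sigma_1,\dots,\sigma_m$. Consider the inequality
$$\frac1m\sum_{i=1}^m\sigma_i\Delta_{r,\mu}(J_i)\le\tau.\tag{1}$$
If $\mu$ is uniform on a fixed set of $m$ points, the left side is an average of $m^2$ independent variables of mean zero, each confined to an interval of length 1. So (1) fails with probability at most $e^{-2\tau^2m^2}=e^{-2qm}$.

For large $s$, the number of choices of $r$, the points, the sets and the signs is at most
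$$q\,2^{(n+1)m}(2|U|^k)^m\le e^{qm}.$$
Therefore (a) and all these inequalities hold with probability at least $1-2^{-s}$. Fix such a table. A distribution with point masses at most $1/m$ is a convex combination of uniform distributions on $m$ points. Hence (1) holds for every $\mu$ allowed in (b).

Given $\mu$ and $r$, call $J$ *biased* if $|\Delta_{r,\mu}(J)|>\tau$. By (1), there are no $m$ pairwise disjoint biased sets. Since $|U|^k$ is polynomial in $s$, we can greedily compute a maximal family of pairwise disjoint biased sets. Let $D$ be its union. Then $|D|<km\le d^v$, and no set disjoint from $D$ is biased.

*An avoided mask has many coordinates in $D$.* Suppose that $|T_w\cap D|<\kappa q$, and let $q'=|T_w\setminus D|$. Apply the Bonferroni inequality of even order $k$ to the events $\chi(r,u,x)=1$ for $u\in T_w\setminus D$, with $x$ drawn from $\mu$. We obtain
$$\begin{aligned}
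1-\mu(M_{w,r})&\le\sum_{j=0}^k(-1)^j\binom{q'}jp^j+kq^k\tau\\
&\le(1-p)^{q'}+\binom{q'}{k+1}p^{k+1}+\frac kq\\
&\le(1-p)^q+c\kappa+\frac{c^{k+1}}{(k+1)!}+\frac kq\\
&\le1-\beta+\xi.
\end{aligned}$$
The second line uses the Bonferroni inequality of order $k+1$ for independent events. The third uses $(1-p)^{q'}\le(1-p)^q+(q-q')p$. Thus it suffices to list all $w$ with $|T_w\cap D|\ge\kappa q$.

*Decoding.* This step is the decoder of [PaV05, GUV09]. Since $|D|<d^v$, linear algebra gives a nonzero polynomial $Q(Z_0,\dots,Z_{v-1})$ over $\mathbb F_q$, of degree below $d$ in each variable, that vanishes on the last $v$ coordinates of every element of $D$.

The polynomial $Q(w_0(Y),\dots,w_{v-1}(Y))$ has degree below $vds\le\kappa q$. If $|T_w\cap D|\ge\kappa q$, it is therefore zero. Reducing modulo $E$, we see that $w$ is a root, in the field $\mathbb F_q[Y]/(E)$, of
$$Q^*(Z)=Q(Z,Z^d,\dots,Z^{d^{v-1}}).$$
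Distinct monomials of $Q$ give distinct powers of $Z$. So $Q^*$ is nonzero, and its degree is below $d^v=s^{O(1)}$. The characteristic is 2, so its roots can be found in polynomial time [Ber70]. Doing this for each $r$ proves (b). □

Let $C_w$ be the circuit on $X_n$ described by $w\in\{0,1\}^s$. Short descriptions are padded, and malformed ones describe the constant 0. For $b\in\{0,1\}$ define
$$g_{w,r,b}(x)=\begin{cases}b&\text{if }x\in M_{w,r},\\C_w(x)&\text{otherwise.}\end{cases}$$
Let $\mathcal G$ consist of these concepts and of all subsets of $X_n$ that differ from a constant concept on at most $m'=\lceil m/\xi\rceil$ points. Then $\log_2|\mathcal G|\le s^{O(1)}$.

**Lemma 2.** The following hold for every target $f$.

- **(a)** For every $P$ and $w$, there are $r$ and $b$ with $\mathbf{er}_P(g_{w,r,b})\le\beta/2+(1-\beta)\,\mathbf{er}_P(C_w)+\xi$.
- **(b)** Given the advice and a sample $S$, one can find in polynomial time a concept $h\in\mathcal G$ with
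$$\mathbf{er}_S(h)\le\min\left\{\frac12,\ \frac{opt(S,\mathcal G)+\xi}{\beta}\right\}.$$

**Proof.** For (a), choose $r$ and $b$ uniformly. A point $x$ is masked with some probability $\pi$, where $|\pi-\beta|\le\xi$. It is misclassified with probability $\pi/2+(1-\pi)|C_w(x)-f(x)|$. Averaging over $P$ gives (a).

For (b), do the following for each $b$. Among the sample points whose label is not $b$, remove the $m'$ heaviest, or all of them if there are fewer. Call the remaining set $A_b$. Let $h_b$ be the constant $b$, corrected on the removed points, and put
$$t_b=\mathbf{er}_S(h_b)=S(A_b).$$
Make $h_b$ a candidate. If $t_b>\xi$, the conditional distribution $\mu_b=S(\cdot\mid A_b)$ has point masses at most $1/(m'\xi)\le1/m$. In that case apply Lemma 1(b) to $\mu_b$, and make $g_{w,r,b}$ a candidate for each listed pair.

Return the candidate of least error on $S$. Its error is at most $1/2$, since $t_0+t_1\le1$.

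Now take any $g\in\mathcal G$. If $g$ differs from the constant $b$ on at most $m'$ points, then $h_b$ is at least as good as $g$ on $S$. Otherwise $g=g_{w,r,b}$ for some $w,r,b$. If $t_b\le\xi$, or if $g$ is a candidate, then some candidate has error at most $(\mathbf{er}_S(g)+\xi)/\beta$. In the remaining case $\mu_b(M_{w,r})\ge\beta-\xi$. The concept $g$ errs on all of $A_b\cap M_{w,r}$, so
$$\mathbf{er}_S(g)\ge(\beta-\xi)t_b\ge\beta t_b-\xi.$$
Thus $h_b$ has error at most $(\mathbf{er}_S(g)+\xi)/\beta$. □

**Theorem 1.** Let $\mathcal F$ be polynomial-time agnostically learnable, and fix rational $\beta,\gamma\in(0,1)$. Then there are an extension $\mathcal H$ of $\mathcal F$ and an efficient algorithm, taking $\eta$ as an input, that strongly refutably learns $\mathcal H$ at every $(\eta,\varepsilon,\varepsilon')$ with
$$\eta+\min\{\varepsilon,\varepsilon'\}\ge\phi_\beta(\eta)+\gamma.$$

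**Proof.** Put $\xi=\beta\gamma/6$. Let $\mathcal L$ be the agnostic learner, run with accuracy $\xi$ and confidence parameter $1/2$. Let $s=s(n)\ge n$ be a sufficiently large polynomial bound on the length of its output. Construct $\mathcal G$ for these parameters, and put $\mathcal H_n=\mathcal F_n\cup\mathcal G$. This is an extension. We use the following algorithm.

**Learning Algorithm $\mathcal A_1$**
**input:** $\eta,\delta,n$;
**begin**
  run $\mathcal L$ independently $\lceil\log_2(2/\delta)\rceil$ times;
  for each output $w$ and all $r,b$, make $g_{w,r,b}$ a candidate;
  draw a sample $S$ of at least $\frac1{2\xi^2}\ln\frac{4|\mathcal G|}\delta$ examples;
  add the candidate given by Lemma 2(b);
  let $h$ be a candidate minimizing $\mathbf{er}_S$;
  **if** $\mathbf{er}_S(h)\le\phi_\beta(\eta)+\gamma/2$ **then** output $h$ **else** refute $\mathcal H_n$;
**end**

The algorithm is efficient. With probability at least $1-\delta$, some output of $\mathcal L$ has error at most $opt(P,\mathcal F_n)+\xi$, and $|\mathbf{er}_S(g)-\mathbf{er}_P(g)|\le\xi$ for all $g\in\mathcal G$. Assume both.

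All candidates belong to $\mathcal G$. Hence any output satisfies
$$\mathbf{er}_P(h)\le\phi_\beta(\eta)+\gamma/2+\xi<\eta+\min\{\varepsilon,\varepsilon'\}.$$
This proves condition (i), and also the accuracy required in condition (ii).

It remains to show that $\mathcal A_1$ does not refute when $opt(P,\mathcal H_n)\le\eta$. If the optimum is attained in $\mathcal F_n$, Lemma 2(a) gives a candidate whose error on $S$ is at most $\beta/2+(1-\beta)\eta+3\xi$. If it is attained in $\mathcal G$, Lemma 2(b) gives one whose error on $S$ is at most $(\eta+2\xi)/\beta$. In both cases there is also a candidate whose error on $S$ is at most $1/2$. Therefore
$$\mathbf{er}_S(h)\le\phi_\beta(\eta)+3\xi/\beta=\phi_\beta(\eta)+\gamma/2.\qquad\square$$

## 3 A Class with No Better Extension

Throughout this section we assume that one-way functions secure against polynomial-size circuits exist. "Indistinguishable" refers to circuits of size polynomial in the security parameter $\lambda$. Put $\ell=\lceil\log_2\lambda\rceil^2$, so that $2^\ell$ grows faster than every polynomial in $\lambda$.

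A *monotone formula* is built from variables by AND and OR. A set of variables *satisfies* it if the assignment making exactly those variables true does. We use four published results.

**Pseudorandomness** [HILL99, GGM86]. There is a polynomial-time map $\mathrm{Gen}:\{0,1\}^\lambda\to\{0,1\}^{3\lambda}$ whose value on a uniform input is indistinguishable from a uniform string. There is also a polynomial-time family $R_K:\{0,1\}^\ell\to\{0,1\}$ such that, for uniform $K\in\{0,1\}^\lambda$, oracle access to $R_K$ is indistinguishable from oracle access to a uniformly random function.

**Commitments** [Nao91]. Given $\rho\in\{0,1\}^{3\lambda}$, commit to a bit $b$ by $\mathrm{Gen}(\omega)\oplus b\rho$ with $\omega$ uniform. Commit to a string bit by bit. An *opening* consists of the string and the seeds. For every $\rho$, commitments to two strings of the same polynomial length are indistinguishable. All but a fraction $2^{-\lambda}$ of the strings $\rho$ are *binding*, which means that no commitment opens to two different strings.

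**Secret sharing** [BL88]. Given a monotone formula $\Psi$ with variable set $V$ and a string $K$, one can sample shares $(\sigma_u)_{u\in V}$ in polynomial time. Their lengths depend only on $\Psi$ and $|K|$. If $W$ satisfies $\Psi$, then $K$ can be computed from $(\sigma_u)_{u\in W}$ in polynomial time. Otherwise the distribution of these shares does not depend on $K$.

**Small satisfying sets** [DS04]. For every language $L\in\mathrm{NP}$, there is a polynomial-time map from strings $y$ to pairs $(\Phi,t)$, where $\Phi$ is a monotone formula and $t\ge1$, such that the following hold for all sufficiently long $y$. If $y\in L$, some set of size at most $t$ satisfies $\Phi$. If $y\notin L$, every set satisfying $\Phi$ has size at least $t(\log_2|y|)^5$. The gap proved in [DS04] is larger, but this one is enough.

**Definition 4.** A *key system* consists of:

- a parameter $\lambda$ and a string $\rho\in\{0,1\}^{3\lambda}$;
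- a monotone formula $\Psi$ with variable set $V$;
- a circuit $B$ that maps each *index* $z\in\{0,1\}^\ell$ to a set $B(z)\subseteq V$;
- a key $K\in\{0,1\}^\lambda$ and shares $(\sigma_u)_{u\in V}$ of $K$ for $\Psi$;
- commitments $c_u$ to the shares under $\rho$, with openings $o_u$.

Its *header* is $a=(1^\lambda,\rho,\Psi,B,(c_u)_{u\in V})$. A string $(a,z,(o'_u)_{u\in B(z)})$ is *valid* if each $o'_u$ opens $c_u$. We write $x_z$ for the valid string formed with the openings $o_u$.

The system is *sound* if $\rho$ is binding and, for any $|V|$ distinct indices $z$, the union of the sets $B(z)$ satisfies $\Psi$. Its *concept* is the set of valid strings with header $a$ whose index satisfies $R_K(z)=1$. Let $\mathcal F^*$ be the class of concepts of all sound key systems.

**Theorem 2.** The concepts of $\mathcal F^*$ are pairwise disjoint, so its VC dimension is at most 1. Moreover, $\mathcal F^*$ is polynomial-time agnostically learnable.

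**Proof.** In a sound system the header determines the shares, because $\rho$ is binding. Since $V$ satisfies $\Psi$, it also determines $K$, and hence the concept. So different concepts have different headers and are disjoint. In particular $|\mathcal F^*_n|\le2^{n+1}$.

Validity can be checked in polynomial time. We use the following algorithm, which skips a header if its recovery step fails.

**Learning Algorithm $\mathcal A_2$**
**input:** $\varepsilon,\delta,n$;
**begin**
  draw a sample $S$ of $O((n^2+\log(1/\delta))/\varepsilon^2)$ examples;
  make $\emptyset$ a candidate;
  **for** each header $a$ of a valid string in $S$ **do**
    let $S_a$ be the examples in $S$ that are valid and have header $a$;
    **if** at least $|V|$ distinct indices occur in $S_a$ **then**
      recover $K$ from the opened shares, and let $Z'=\{z\mid R_K(z)=1\}$
    **else** let $Z'$ be the set of indices that occur in $S_a$ with mostly positive labels;
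    make the set of valid strings with header $a$ and index in $Z'$ a candidate;
  output a circuit for a candidate minimizing $\mathbf{er}_S$;
**end**

Let $g\in\mathcal F^*$ have header $a$. If no valid string in $S$ has this header, then $g$ agrees with $\emptyset$ on $S$. If at least $|V|$ indices occur in $S_a$, soundness makes $g$ a candidate. Otherwise $g$ is described on $S$ by some set of observed indices, and the majority choice is the best such set. Thus some candidate is at least as good as $g$ on $S$.

Each nonempty candidate, and each nonempty member of $\mathcal F^*_n$, is described by a header of length at most $n$ together with either a key or fewer than $n$ indices. So they all belong to a fixed family of $2^{O(n^2)}$ subsets of $X_n$. With probability at least $1-\delta$, all errors in this family are estimated within $\varepsilon/2$. The output then has error at most $opt(P,\mathcal F^*_n)+\varepsilon$. □

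The lower bound uses systems that look sound but are not. In such a system, a hidden set containing almost all indices fails to reveal the key. The following lemma shows that the labels on this set look random.

**Lemma 3.** Fix $\rho,\Psi,B$ of size polynomial in $\lambda$, and a set $W\subseteq V$ that does not satisfy $\Psi$. Choose the key, the shares and the commitments at random. Given the header and $(o_u)_{u\in W}$, oracle access to $R_K$ is indistinguishable from oracle access to an independent uniformly random function.

**Proof.** First replace the commitments $c_u$ for $u\notin W$ by commitments to zeros. They are never opened, so this change is indistinguishable, even given $K$ and all the shares. The header and the given openings now depend only on the shares in $W$ and on independent randomness. They are therefore independent of $K$, and we may replace $R_K$ by a random function. Finally, restore the original commitments, which is again indistinguishable. □

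**Theorem 3.** Assume that one-way functions secure against polynomial-size circuits exist. For every extension $\mathcal H$ of $\mathcal F^*$, there is a number $\beta\in[0,1]$ with the following property. If $\eta\ge0$ and $\varepsilon'>0$ are constants with $\eta+\varepsilon'<1/2$, and $\mathcal H$ has an efficient refuter at $(\eta,\varepsilon')$, then
$$\frac{\eta}{\eta+\varepsilon'}\le\beta\le\frac{\varepsilon'}{1/2-\eta}.\tag{2}$$

For $\beta>0$, condition (2) says exactly that $\eta+\varepsilon'\ge\phi_\beta(\eta)$.

**Proof.** Let $\mathcal R_1$ and $\mathcal R_2$ be efficient refuters at two such pairs $(\eta_1,\varepsilon'_1)$ and $(\eta_2,\varepsilon'_2)$, possibly equal. It suffices to prove that
$$\frac{\eta_2}{\eta_2+\varepsilon'_2}\le\frac{\varepsilon'_1}{1/2-\eta_1}.\tag{3}$$
We can then take $\beta$ to be the supremum of the left sides, or 0 if there is no refuter.

Suppose that (3) fails, and put $e_1=\varepsilon'_1/(1-2\eta_1)$. Then there is a constant $\theta$ with
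$$2(\eta_2+\varepsilon'_2)<\theta<\min\{1,\eta_2/e_1\}.\tag{4}$$
We will use $\mathcal R_1$ to show that $\mathcal H$ approximates certain unsound systems within $e_1+o(1)$. Then $\mathcal R_2$ will contradict Lemma 3. All limits are taken as $\lambda\to\infty$, and negligible rounding errors in sampling are absorbed in $o(1)$.

*Step 1: a key system for each string.* Let $L\in\mathrm{NP}$ be the range of $\mathrm{Gen}$. Given $y\in\{0,1\}^{3\lambda}$, compute $(\Phi,t)$ by the reduction of [DS04]. Obtain $\Psi$ from $\Phi$ by exchanging AND and OR. Then $W$ satisfies $\Psi$ if and only if $V\setminus W$ does not satisfy $\Phi$.

Let $p$ be a power of two with $2/(\ell t)\le p<4/(\ell t)$. Choose $B$ so that the events $u\in B(z)$ have probability $p$ and are $|V|^2$-wise independent. Choose $\rho$, $K$, the shares and the commitments at random. All this takes polynomial time.

Let $n=n(\lambda)\ge\lambda$ be a polynomial bound on the lengths of the strings $x_z$. Let $P$ be uniform on these $2^\ell$ strings, and give $x_z$ the label $R_K(z)$. Both refuters will be run with this $n$ and with $\delta=1/n$.

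If $y\notin L$, the system is sound with probability $1-o(1)$. To see this, suppose that the union of the sets $B(z)$ over some $|V|$ distinct indices does not satisfy $\Psi$. Its complement satisfies $\Phi$, and so has size at least $\ell^2t$ for large $\lambda$. Each of those sets $B(z)$ misses this complement. By a union bound over the complement and the indices, this happens with probability at most
$$2^{|V|}\,2^{\ell|V|}(1-p)^{\ell^2t|V|}\le\left(2^{\ell+1}e^{-2\ell}\right)^{|V|}=o(1).$$

If $y\in L$, fix a set $T$ of size at most $t$ that satisfies $\Phi$ and depends only on $y$. Put
$$W=V\setminus T,\qquad Z^*=\{z\mid B(z)\subseteq W\}.$$
The set $W$ does not satisfy $\Psi$. Each index lies outside $Z^*$ with probability at most $pt<4/\ell$. By Markov's inequality, with probability $1-o(1)$,
$$|Z^*|\ge(1-\ell^{-1/2})\,2^\ell.\tag{5}$$

*Step 2: adding noise.* Flip the label of each $x_z$ independently with probability $\nu=\max\{\eta_1-1/\lambda,0\}$. Each flip is made once, so the result is a deterministic target. Denote errors with respect to this target by $\widetilde{\mathbf{er}}$.

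By Hoeffding's inequality, except with probability $2|\mathcal H_n|\exp(-2^{\ell+1}/\lambda^2)=o(1)$, every $h\in\mathcal H_n$ satisfies
$$\left|\widetilde{\mathbf{er}}_P(h)-\nu-(1-2\nu)\,\mathbf{er}_P(h)\right|\le1/\lambda.\tag{6}$$
Here we used the polynomial dimension of $\mathcal H$.

Run $\mathcal R_1$ on $P$ and the noisy target. Given only $y$, a polynomial-size circuit can simulate this whole experiment, drawing each flip when it is first needed.

If $y$ is uniform, then $y\notin L$ and the system is sound with probability $1-o(1)$. In that case $\mathcal F^*_n\subseteq\mathcal H_n$ contains a concept with $\mathbf{er}_P=0$. Its noisy error is at most $\eta_1$. For $\eta_1>0$ this follows from (6), and for $\eta_1=0$ there are no flips. So $\mathcal R_1$ accepts with probability $1-o(1)$.

By pseudorandomness, $\mathcal R_1$ also accepts with probability $1-o(1)$ when $y=\mathrm{Gen}(\omega)$ for uniform $\omega$. By condition (i), the least noisy error in $\mathcal H_n$ is then below $\eta_1+\varepsilon'_1$ with probability $1-o(1)$. Together with (6), this shows that, with probability $1-o(1)$, the original labels satisfy
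$$opt(P,\mathcal H_n)\le e_1+o(1).\tag{7}$$

By averaging, fix $y\in L$, $B$ and $\rho$ so that (5) holds, and so that (7) holds with probability $1-o(1)$ over the remaining choices. Let $P^*$ be uniform on $\{x_z\mid z\in Z^*\}$. By (5) and (7), with probability $1-o(1)$,
$$opt(P^*,\mathcal H_n)\le e_1+o(1).\tag{8}$$

*Step 3: diluting the hidden examples.* We build a distinguisher for Lemma 3, with $W$ built in. It receives the header, the openings in $W$, and an oracle. It can sample $z\in Z^*$ by rejection, form $x_z$, and label $x_z$ by the oracle.

The distinguisher chooses one uniform bit as the label of the empty string. It then runs $\mathcal R_2$ on the distribution that follows $P^*$ with probability $\theta$ and returns the empty string with probability $1-\theta$.

Suppose that the oracle is $R_K$ and that (8) holds. Fix a concept attaining the optimum in (8). With probability $1/2$, the chosen bit agrees with this concept on the empty string. The error of the concept is then at most $\theta(e_1+o(1))$, which is below $\eta_2$ by (4). Hence $\mathcal R_2$ accepts with probability at least $1/2-o(1)$.

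Suppose instead that the oracle is an independent random function. By Hoeffding's inequality and a union bound as in (6), with probability $1-o(1)$ every member of $\mathcal H_n$ has error at least $1/2-1/\lambda$ under $P^*$. Its error under the diluted distribution is at least $\theta(1/2-1/\lambda)$, which exceeds $\eta_2+\varepsilon'_2$ by (4). Hence $\mathcal R_2$ accepts with probability $o(1)$.

This contradicts Lemma 3, and proves (3). □

## 4 The Critical Refutation Accuracy

We first let the extension depend on the refutation threshold.

**Corollary 1.** Fix $0\le\eta<1/2$ and $\varepsilon'>0$.

- **(a)** If $\varepsilon'(\eta+\varepsilon')>\eta(1/2-\eta)$, then every polynomial-time agnostically learnable class has an extension that is efficiently strongly refutably learnable at $(\eta,\varepsilon',\varepsilon')$.
- **(b)** If $\varepsilon'(\eta+\varepsilon')<\eta(1/2-\eta)$ and one-way functions secure against polynomial-size circuits exist, then no extension of $\mathcal F^*$ has an efficient refuter at $(\eta,\varepsilon')$.

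**Proof.** In case (a), some rational $\beta\in(0,1)$ satisfies both inequalities in (2) strictly. Then $\phi_\beta(\eta)<\eta+\varepsilon'$, and Theorem 1 applies with a small $\gamma$. In case (b) we have $\eta+\varepsilon'<1/2$, and no $\beta$ satisfies (2). □

Solving the quadratic equation gives the function $\varepsilon^*(\eta)$ of the introduction. It is asymptotic to $\sqrt{\eta/2}$ as $\eta\to0$. Its maximum is $1/6$, because
$$\eta\left(\tfrac12-\eta\right)-\tfrac16\left(\eta+\tfrac16\right)=-\left(\eta-\tfrac16\right)^2.$$

Next we require one extension for all thresholds. We also allow a multiplicative slack $\alpha$, so that refutation is required only when the least error is at least $\alpha\eta+\varepsilon_0$.

**Corollary 2.** Fix rational $\alpha\ge1$ and $0<\varepsilon_0<1$, and put $\varepsilon'_\eta=(\alpha-1)\eta+\varepsilon_0$.

- **(a)** If $\varepsilon_0>1/(2\alpha+2)$, then every polynomial-time agnostically learnable class has one extension that is efficiently strongly refutably learnable at $(\eta,\varepsilon'_\eta,\varepsilon'_\eta)$ for all $\eta$.
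- **(b)** If $\varepsilon_0<1/(2\alpha+2)$ and one-way functions secure against polynomial-size circuits exist, then no extension of $\mathcal F^*$ has efficient refuters at $(\eta,\varepsilon'_\eta)$ for all $\eta$.

In particular, for $\alpha=1$ the critical value is $1/4$.

**Proof.** Put $\eta_0=1/(2\alpha+2)$. For (a), take $\beta=2\eta_0$. We always have $\beta/2+(1-\beta)\eta\le\alpha\eta+\eta_0$. If $\eta\le\eta_0$, then $\eta/\beta\le\alpha\eta+\eta_0$. If $\eta\ge\eta_0$, then $1/2\le\alpha\eta+\eta_0$. Thus $\phi_\beta(\eta)\le\alpha\eta+\eta_0$, and Theorem 1 applies with $\gamma=\varepsilon_0-\eta_0$.

For (b), condition (2) at $\eta=0$ gives $\beta\le2\varepsilon_0<2\eta_0$. At $\eta=\eta_0$ we have $\eta+\varepsilon'_\eta<1/2$, so (2) gives $\beta>2\eta_0$. This is a contradiction. □

Corollary 2 also applies to proper agnostic learning, where the learner must always output a circuit for a member of $\mathcal H_n$. Algorithm $\mathcal A_1$ without its last test is such a learner, and for $\beta=1/2$ its error is at most $opt(P,\mathcal H_n)+1/4+\gamma$. Conversely, a proper learner with excess error $\varepsilon$ gives refuters for every $\varepsilon'>\varepsilon$, by estimating the error of its output. So, under our assumption, $1/4$ is the critical additive loss for making an efficient agnostic learner proper by enlarging its class.

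## 5 Conclusion

We have shown that, if one-way functions secure against polynomial-size circuits exist, the equivalence in [MS94] between learning and strongly refutable learning fails in polynomial time. It fails even for an agnostically learnable class of VC dimension 1, and even with a free choice of a larger space of polynomial dimension. We have also determined the refutation accuracy that such a choice can guarantee. Some assumption is needed: if $\mathrm{NP}\subseteq\mathrm{P/poly}$, empirical error can be minimized efficiently over all circuits of any fixed polynomial size.

We have not decided the cases of equality in Corollaries 1 and 2. It also remains open whether the random advice in Theorem 1 can be removed, and whether its running time can be made polynomial in $1/\gamma$.
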